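# Local Search for Word-Counting DFA Learning Can Take $\sigma^{(2-\varepsilon)n}$ Expected Steps over Polynomial-Size Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DFA can be learned from positive examples by minimizing, over the $n$-state DFAs that accept them, the number of accepted words of length at most $2n-2$. Bordais and Neider proposed this objective together with a heuristic, which starts from a random transition system and repeatedly makes the best change of a single transition. Over $\sigma$ letters, such a descent stops within $2\sigma^{2n-2}$ steps, while about 30 steps were observed in experiments. We show that the coefficient 2 in the exponent cannot be lowered in general. For every $\varepsilon>0$ and every constant number of initial random draws, there are instances, with alphabet and sample of size polynomial in $n$, on which the heuristic makes at least $\sigma^{(2-\varepsilon)n}$ steps in expectation, however ties are broken. If the number of restarts tends to infinity, there are also large-alphabet instances on which it takes superpolynomial time with probability tending to one. Over two letters and from a prescribed start, all descents can have length $2^{\Omega(n)}$, and predicting the final score is PSPACE-complete.

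## 1 Introduction

Deterministic finite automata (DFAs) are a common choice for describing a black-box system in a form that a person can inspect. Observing such a system yields only behaviors that it does exhibit, so the automaton has to be inferred from positive examples. Avellaneda and Petrenko [AP18] and Roy et al. [RGB+23] ask for a DFA with at most $n$ states whose language contains the examples and is minimal for inclusion. Their algorithms call a SAT solver repeatedly.

Bordais and Neider [BN25] replaced inclusion by a numerical score, the number of accepted words of length at most $2n-2$. They proved that a DFA of least score is language-minimal, and that the associated decision problem is NP-complete. In their experiments, the most promising use of the score was a local search that supplies the SAT-based algorithm with a starting point. They remark that this search might take exponentially many steps, although about 30 suffice on their benchmarks. No instance with a long run is given.

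There are reasons to hope for a much better bound. The input contains no numerical weights, the initial and final states are recomputed after each change, the best available change is always taken, and the starting point is random.

**Our contributions.** We show that these features do not prevent long runs. Let $\sigma$ be the size of the alphabet, assumed to be at least a fixed polynomial in $n$. For large $n$, we construct a sample of size polynomial in $\sigma$ on which, with probability $n^{-O(n)}$, the search makes $\sigma^{2n-O(1)}/n^{O(n)}$ steps (Theorem 2). This probability bound does not depend on $\sigma$. For fixed large $n$, the worst-case expected number of steps is therefore $\sigma^{2n-O(1)}$, and for suitable polynomial-size alphabets it is at least $\sigma^{(2-\varepsilon)n}$. The trivial upper bound is $2\sigma^{2n-2}$.

We then consider two-letter alphabets, with the starting point given as part of the input. There, every way of choosing improving changes can require $2^{\Omega(n)}$ steps, and it is PSPACE-complete to decide whether the search can end at or below a given score (Theorem 5). The corresponding question about the global optimum is in NP. Complete proofs are in the appendices.

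**Related work.** Hill climbing on the transitions of a DFA, with the final states derived from the sample, was used for labeled examples by Lucas and Reynolds [LR05]. We know of no earlier lower bound for the heuristic of [BN25].

The complexity theory of local search goes back to [JPY88], and PSPACE-completeness of its outcome to [PSY90]. Exponentially long runs from a prescribed start are known for many weighted problems, both for steepest descent [HL88, KvM24] and for all pivoting rules [SY91, MS24]. Michel and Scott [MS24] also treat random starts. They show that the 3-FLIP algorithm for Max-Cut admits long executions with high probability, although the greedy rule avoids them in their example.

Our Appendix A uses two copies of a circuit that update each other in turn. This idea comes from the reductions of Krentel [Kre89] and of Schäffer and Yannakakis [SY91]. What is new here is its realization by positive examples and word counts, and the proof that steepest descent assembles the construction from an almost entirely random system.

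## 2 Definitions and notations

**Transition systems.** Let $\Sigma$ be an alphabet of size $\sigma\ge2$, let $Q$ be a set of $n$ states, and put $h:=2n-2$. A *slot* of a state $p$ is a pair $(p,x)$ with $x\in\Sigma$. A *transition system* is a map $T:Q\times\Sigma\to Q$, extended to words as $T^*$. Two systems are *neighbors* if they differ on exactly one slot.

A *sample* is a finite set $\mathcal P\subseteq\Sigma^*$. The size of an instance is $n+\sigma$ plus the total length of the words in $\mathcal P$.

**Definition 1** (following [BN25]). Let $F_T(q):=\{T^*(q,w)\mid w\in\mathcal P\}$, and
$$\mathsf{score}(T):=\min_{q\in Q}\ \bigl|\{w\in\Sigma^{\le h}\mid T^*(q,w)\in F_T(q)\}\bigr|.$$
A *descent* repeatedly moves to a neighbor of strictly smaller score, and ends when there is none. It is *steepest* if it always moves to a neighbor of least score.

**The heuristic.** The algorithm of [BN25] performs $\mathsf{NbRun}$ independent runs. Each run draws $\mathsf{InitRand}$ systems uniformly at random and performs a steepest descent from the best of them.

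Scores are integers between $0$ and $|\Sigma^{\le h}|$. Hence every descent has fewer than $2\sigma^{2n-2}$ steps.

## 3 Descents from a random start

Our main result is the following.

**Theorem 2.** *There is a constant $C$ such that, for all $n\ge C$ and $\sigma\ge n^C$, one can construct in time $\sigma^C$ a sample over $\sigma$ letters with the following property. With probability at least $n^{-51n}$ over a uniformly random $n$-state system $T$, every steepest descent from $T$ has at least $\sigma^{2n-114}/n^{3n}$ steps.*

We first derive its consequences for the heuristic.

**Corollary 3.** *Fix $\mathsf{InitRand}$ to any constant, and let ties be broken arbitrarily.*

1. *For every $\varepsilon>0$ and all large $n$, there is an instance of size polynomial in $n$, with $\sigma\geq n$, on which a run makes at least $\sigma^{(2-\varepsilon)n}$ steps in expectation.*
2. *Suppose that $\mathsf{NbRun}$ tends to infinity with the size of the instance, however slowly. Then there is an infinite family of instances, over growing alphabets, on which the heuristic takes superpolynomial time with probability tending to one.*

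*Proof.* Let $I:=\mathsf{InitRand}$. All $I$ draws of a run satisfy the conclusion of Theorem 2 with probability at least $n^{-51In}$.

For Item 1, take $\sigma=n^c$ with $c$ a large integer. The expected number of steps is at least $\sigma^{2n-114-(51I+3)n/c}$.

For Item 2, choose for each $n$ a value $\sigma\ge n^C$ so large that $\mathsf{NbRun}\ge n^{51In+1}$. For large $n$, with probability at least $1-e^{-n}$, some run makes at least $\sigma^n$ steps. The instance has size at most $\sigma^{C+1}$. ∎

**Overview of the proof.** The proof of Theorem 2, given in Appendix B, has three ingredients.

1. *The sample tests the system.* We condition on the values of at most $50n$ of the $n\sigma$ slots. Six letters then act in a known way, and sample words can use them to inspect the other slots. This lets us prescribe the final states as a function of the system.
2. *Counts cancel exactly.* We build two states that are reached by equally many words of every length except one. Moving a transition from one of them to the other changes the score by a controlled amount. If the target has $\lambda$ additional loops, this amount is multiplied by $\lambda^{2n-O(1)}$. We can thus store a counter whose range is close to $\sigma^{2n}$.
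3. *The descent builds the counter.* Steepest descent first makes one state almost absorbing. It then erases the remaining random transitions, installs those of the counter, and counts down to zero.

## 4 Descents over a binary alphabet

Theorem 2 needs many letters to compensate for the conditioning. When the start is prescribed, two letters suffice for an exponential bound. The same construction determines the complexity of the following problem.

**Decision Problem 4.** Given a sample $\mathcal P$, a transition system $T$ and an integer $k$ in binary, decide whether some steepest descent from $T$ ends with score at most $k$.

**Theorem 5.** *Let $\Sigma=\{a,b\}$.*

1. *For infinitely many $n$, there are a sample of size polynomial in $n$ and an $n$-state system from which every descent has $2^{\Omega(n)}$ steps.*
2. *Decision Problem 4 is PSPACE-complete. Hardness holds on instances where all descents, steepest or not, give the same answer.*

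The proof is in Appendix C. It uses a system that is acyclic apart from a rejecting sink. An unintended change either keeps every accepted word or sends a sample word into the sink. In the second case, the score becomes very large.

## 5 Conclusion

Over polynomial-size alphabets, the number of possible scores gives the correct worst-case exponent for the word-counting heuristic, even in expectation over its random choices. A polynomial guarantee on its running time thus requires a modification, such as a cap on the number of steps.

Our constants are large, so the results do not bear on the experiments of [BN25], where $n\le8$. The bound in Corollary 3(1) also comes from an event that is rare as a function of $n$. We leave open whether a single run can be exponentially long with constant probability, and whether a lower bound from a random start holds over a fixed alphabet.

## A Iterating a circuit by single changes

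Let $G:\{0,1\}^m\to\{0,1\}^m$ be computed by a circuit with gates of fan-in at most two. Suppose that strings have a *rank* in $\mathbb N$, and that $G(z)$ has smaller rank than $z$ whenever $G(z)\ne z$.

The *machine* of $G$ has the following Boolean variables:

- two *registers* $R_0,R_1$, each consisting of $m$ pairs of variables;
- for each $Z\in\{0,1\}$, one variable per gate;
- a *counter* $c_1,\dots,c_L$.

For $Z\in\{0,1\}$, let $g^Z_1,\dots,g^Z_{L-1}$ list the gate variables of copy $Z$ in topological order, followed by the $2m$ variables of $R_{1-Z}$. This defines $L$, and we add dummy gates so that $8$ divides $L$.

Each listed variable has an *equation*. A gate variable must equal its gate applied to its arguments, where the $i$-th circuit input is the first variable of the $i$-th pair of $R_Z$. Both variables of the $i$-th pair of $R_{1-Z}$ must equal the $i$-th output.

For $0\le i<L$, the counter is at *position* $(0,i)$ if it reads $1^i0^{L-i}$, and at position $(1,i)$ if it reads $0^i1^{L-i}$. This is a Johnson counter. Two positions differ in one bit exactly when they are consecutive in the cyclic order $(0,0),\dots,(0,L-1),(1,0),\dots,(1,L-1)$.

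**Definition 6.** An assignment is *valid* if the counter is at some position $(Z,i)$, the two variables of each pair of $R_Z$ agree, and $g_1^Z,\dots,g_i^Z$ satisfy their equations. Its *side* is $Z$, and its *content* is the string stored in $R_Z$. Its *time* $\tau$ is $2i+1$ if $i<L-1$ and $g^Z_{i+1}$ satisfies its equation, and is $2i$ otherwise.

A *term* is a conjunction of literals. Invalidity is a disjunction of $O(L^3)$ terms: either the counter contains $010$ or $101$ as a subsequence, or it is at some position and a particular pair or equation fails. The time is determined by the position and at most three further variables.

**Lemma 7.** *Suppose that each valid assignment $\alpha$ is represented by a system $T_\alpha$, and that assignments differing in one variable give neighbors. Assume that:*

1. *every neighbor of $T_\alpha$ of smaller score is $T_{\alpha'}$, for a valid $\alpha'$ differing from $\alpha$ in one variable;*
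2. *$\mathsf{score}(T_{\alpha'})<\mathsf{score}(T_\alpha)$ whenever the content of $\alpha'$ has smaller rank than that of $\alpha$, or $\alpha'$ has the same side and content as $\alpha$ and a larger time.*

*If $\alpha$ has content $z$, then every descent from $T_\alpha$ passes through the contents $z,G(z),G^2(z),\dots$ and ends with the fixed point of this sequence as its content.*

*Proof.* Flipping one variable of $R_Z$ on side $Z$ destroys validity. So the content $z$ can change only when the side does. A forward change of side gives content $G(z)$. A backward change gives a content $z'$ with $G(z')=z$. If $z'\ne z$, then $z'$ has larger rank, and the change is not improving.

It remains to see that the descent cannot stop while $G(z)\ne z$. If $i=L-1$, advancing the counter lowers the rank. Otherwise, flipping $g^Z_{i+1}$ (when $\tau=2i$) or advancing the counter (when $\tau=2i+1$) preserves validity and increases the time. ∎

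## B The proof of Theorem 2

Throughout, $n\ge C$ and $\sigma\ge n^C$ for a sufficiently large $C$. Constants in $O(\cdot)$ are absolute.

### B.1 A sample can enforce a list of rules

Fix two distinct states $s$ and $o$, and six *control letters* $a_1,a_2,a_3,a'_1,a'_2,a'_3$. We prescribe their actions as follows:

- $a_1$ is a cycle through all states;
- $a_2$ exchanges two consecutive states of this cycle and fixes the others;
- $a_3$ sends one state to another and fixes the others;
- $a'_i$ acts like $a_i$.

It is classical that every map $Q\to Q$ is then induced by a word over either triple. Such a word can be computed in time polynomial in $n$, since permutations are products of adjacent transpositions and conjugates of $a_3$ perform all merges. We write $[r\to q\mid q']$ for a word that sends $r$ to $q$ and every other state to $q'$.

Fix a set of *locked* slots with prescribed values, including all slots of control letters. A system is *anchored* if it has these values.

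A *rule* consists of a *head* $q\ne s$ and conditions $T(p_1,x_1)=r_1,\dots,T(p_k,x_k)=r_k$, where $r_2,\dots,r_k\ne s$. We call the letters $x_2,\dots,x_k$ *guarded*.

**Lemma 8.** *Given the locked slots and a list of rules, one can construct in polynomial time a sample with the following properties.*

1. *If $T$ is anchored, then $F_T(q)=Q$ for all $q\ne s$. The set $F_T(s)$ contains $o$ and the heads of all rules satisfied by $T$, and does not contain $s$. If all guarded letters loop at $s$, it contains nothing else.*
2. *If $T$ is not anchored but has an anchored neighbor, then $F_T(q)=Q$ for all $q$.*

*Proof.* The sample contains three kinds of words.

First, it contains $[s\to o\mid q]$ for every $q\in Q$. In an anchored system, these words lead from $s$ to $o$, and from any other state to all of $Q$.

Second, for each locked slot $(p,x)$ with prescribed value $r$, and each $q\in Q$, it contains
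$$[p\to p\mid p]\;x\;[r\to o\mid q],$$
written once with each triple of control letters. In an anchored system, these words end in $o$. If exactly one locked slot is wrong, then one triple is intact, and its words for that slot reach all of $Q$ from any state. This proves Item 2.

Third, for each rule it contains
$$[p_1\to p_1\mid p_1]\;x_1\;[r_1\to p_2\mid s]\;x_2\cdots[r_{k-1}\to p_k\mid s]\;x_k\;[r_k\to q\mid o].$$
In an anchored system, this word ends in $q$ or $o$, and it ends in $q$ if the rule is satisfied. Suppose that the guarded letters loop at $s$ and that condition $i$ is the first to fail. If $i=k$, the run ends in $o$. Otherwise it moves to $s$. Since $r_j\ne s$ for $j>i$, it is at $s$ after each later factor except the last, which sends it to $o$. ∎

Let $N_t(q)$ be the number of words of length $t$ leading from $s$ to $q$, and let
$$W^H_T(F):=\sum_{t\le H}\sum_{q\in F}N_t(q).$$
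By Lemma 8, an anchored system has score $W_T^h(F_T(s))<|\Sigma^{\le h}|$, and all descents from it stay anchored.

### B.2 The construction

**Parameters.** Put
$$J:=100,\qquad D:=\lceil\sigma^{1/10}\rceil,\qquad h':=h-J-2,\qquad\rho:=(2D^J)^{1/h'}.$$
Let $K$ be the largest integer with $3n\rho^K\le\sigma/2$. Since $\rho\ge\sigma^{5/n}$, we have $K\le n/5$. Let $\lambda_0:=n$ and $\lambda_k:=\lceil\rho\lambda_{k-1}\rceil$. Then $\lambda_k\le(1+1/n)\rho\lambda_{k-1}$, so $\lambda_K\le\sigma/2$. The maximality of $K$ gives $\rho^{K+1}>\sigma/(6n)$, and hence
$$D^{JK}\ \ge\ \frac{(\sigma/6n)^{h'}}{2^{K+1}D^J}\ \ge\ \frac{\sigma^{2n-114}}{n^{3n}}+1.\tag{1}$$

**The circuit.** A content consists of $KJ$ groups of $D-1$ bits, indexed by $1\le k\le K$ and $0\le j<J$. Define
$$\nu_k:=\sum_{j}D^j\cdot(\text{number of ones in group }(k,j))\ \in\ \{0,\dots,D^J-1\}.$$
The rank of the content is $\sum_k\nu_kD^{J(k-1)}$. Let $G$ fix the zero string and lower every other rank by exactly one.

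A circuit of size $O(m^2)$ does this by counting the ones in each group, subtracting one in base $D$, and writing the digits back in unary. As $m=O(n\sigma^{1/10})$, its machine has fewer than $\sqrt\sigma$ variables. We add one further variable, the *switch*.

**States.** We use the following distinct states:

- $s,o,f,v,v',w,w'$, and two *dumps* $d_0,d_1$;
- for each $0\le j<J$, two paths of $J$ new states, which continue from $w$ and $w'$ and end in $u_j$ and $u_j'$, respectively;
- $\ell_{Z,k}$ for $Z\in\{0,1\}$ and $1\le k\le K$;
- $\kappa_{Z,b}$ for $Z,b\in\{0,1\}$, and $\varphi_0,\dots,\varphi_{15}$.

These are $2K+O(1)\le n$ states. The remaining states have no special role. We choose $a_1$ so that it sends $s$ to $v$.

**Fixed slots.** Every state $p$ has $6+E(p,r)$ *fixed* slots leading to each $r\notin\{d_0,d_1\}$. These include the at most six control slots from $p$ to $r$. The nonzero values of $E$ are:

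- $E(s,f)=32n$;
- $E(p,w)=6$ for all $p$, $E(v,w')=\lfloor\sigma/2\rfloor$, and $E(v',w')=\lceil\sigma/2\rceil$;
- on the paths from $w$ to $u_j$ and from $w'$ to $u'_j$, the value $D$ on the first $j$ steps and $1$ on the other $J-j$ steps;
- $E(\ell_{Z,k},\ell_{Z,k})=\lambda_k$;
- $E(u_0,\varphi_i)=15-i$ and $E(u'_0,\varphi_i)=i$.

**Variable slots.** Each variable has a private letter, not used above, and one slot with that letter.

To *wire* a pair of variables to $(j,r)$, we place their slots at $u_j$ and $u'_j$. The first leads to $r$ for value 1 and to $d_0$ for value 0. The second leads to $d_0$ for value 1 and to $r$ for value 0. *Reverse wiring* exchanges the roles of 0 and 1. When the two variables agree, exactly one of their slots leads to $r$. The pair is *on* if this is the slot at $u_j$, and *off* otherwise.

- The pairs of $R_Z$ in group $(k,j)$ are wired to $(j,\ell_{Z,k})$.
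- The pairs $(c_1,c_2),(c_3,c_4),\dots$ are wired in rotation to $(1,\kappa_{0,0})$, $(1,\kappa_{0,1})$, $(1,\kappa_{1,0})$, $(1,\kappa_{1,1})$. We use reverse wiring for $\kappa_{0,0}$ and $\kappa_{0,1}$.
- Every other variable has its slot at $v$, leading to $d_b$ for value $b$.

All slots of $s$ that are still undefined are loops, and all other undefined slots lead to $d_0$. There are enough letters, since the fixed slots of any state use at most $\sigma/2+O(n+D)$ of them. At most $40n$ slots of $s$ are not loops.

For a valid $\alpha$, let $T_\alpha$ be the resulting system with the switch set to 1. Fix a valid $\alpha_0$ at position $(0,0)$ whose content is all ones. The *blueprint* $B$ is $T_{\alpha_0}$ with the switch set to 0.

We lock the control slots and the fixed slots leading to $o$ or $f$. These are at most $50n$ slots, of which at most $40n$ belong to $s$. A *draft* is an anchored system with $T(e)\in\{s,B(e)\}$ for every slot $e$.

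**Final states.** Let $\alpha$ have position $(Z,i)$ and time $\tau$. Put $\tilde\tau:=\tau+12-8Z$. Let $b:=1$ if $(i\bmod8)\le4Z+1$, and $b:=0$ otherwise. Define
$$F_\alpha:=\{o,\ \ell_{Z,1},\dots,\ell_{Z,K},\ \kappa_{Z,b},\ \varphi_{\tilde\tau\bmod16}\}.$$

In each block of eight counter bits, $\kappa_{Z,0}$ receives bits $4Z+1,4Z+2$, and $\kappa_{Z,1}$ receives bits $4Z+3,4Z+4$. All these pairs are on at position $(Z,0)$. Hence, at position $(Z,i)$, every pair wired to $\kappa_{Z,b}$ agrees, and the number of those that are off is
$$\lfloor(i+6-4Z)/8\rfloor=\lfloor\tilde\tau/16\rfloor.$$

**Rules.** An *alarm* is a family of rules with the same conditions, one for each head in $Q\setminus\{s\}$. Let $\mu$ be the slot of the switch. The *second value* of a variable slot $e$ is its legal value other than $B(e)$. Our rules are:

1. an alarm if an unlocked slot $e$ has a value other than $s$, $B(e)$ and, if it has one, its second value;
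2. an alarm if $T(\mu)\in\{s,d_0\}$ and another variable slot has its second value;
3. an alarm if $T(e)=s\ne B(e)$ for some $e$, and $T(\mu)=d_1$;
4. an alarm if $T(\mu)=d_1$ and the variable slots satisfy a term expressing invalidity;
5. the head $f$ if $T(\mu)\in\{s,d_0\}$;
6. the heads in $F_\alpha$ if $T(\mu)=d_1$ and the variable slots show the position and time of $\alpha$.

This list expands into $\sigma^{O(1)}$ rules, in which the value $s$ occurs only in first conditions. Let $\mathcal P$ be the sample given by Lemma 8.

**Lemma 9.** *Let $T$ be anchored. Then $F_T(s)=\{o,f\}$ if $T$ is a draft, $F_T(s)=F_\alpha$ if $T=T_\alpha$, and $F_T(s)=Q\setminus\{s\}$ otherwise.*

*Proof.* If an alarm is satisfied, then $F_T(s)=Q\setminus\{s\}$. Neither drafts nor the systems $T_\alpha$ satisfy one.

Suppose that no alarm is satisfied. Only private letters are guarded, and by Rule 1 they loop at $s$. So Lemma 8 determines $F_T(s)$ exactly. If $T(\mu)\in\{s,d_0\}$, then Rules 1 and 2 imply that $T$ is a draft. Otherwise $T(\mu)=d_1$, and Rules 1, 3 and 4 imply that $T$ is some $T_\alpha$. Rules 5 and 6 give the stated sets. ∎

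**Lemma 10.** *The systems $T_\alpha$ have score at most $15n\sigma^{h-1}$ and satisfy Assumption 2 of Lemma 7.*

*Proof.* Let $E_\alpha$ be $E$ with the variable slots added. Since $\sum_pN_t(p)=\sigma^t$, every $r\notin\{s,d_0,d_1\}$ satisfies $N_0(r)=0$ and
$$N_{t+1}(r)=6\sigma^t+\sum_pE_\alpha(p,r)N_t(p).\tag{2}$$
For $t\ge1$, this gives $N_t(v)=N_t(v')=6\sigma^{t-1}$ and $N_t(w)=12\sigma^{t-1}$. Also, $N_1(w')=6$, and $N_t(w')=12\sigma^{t-1}$ for $t\ge2$. The counts along the paths do not depend on $\alpha$, and
$$N_t(u_j)-N_t(u'_j)=\begin{cases}6D^j&\text{if }t=J+1,\\0&\text{otherwise.}\end{cases}\tag{3}$$

For the first claim, we have $N_t(r)\le14\sigma^{t-1}$ whenever $r$ is $o$, a path state, or one of the states $\ell,\kappa,\varphi$. Indeed, by induction, the sum in (2) is at most $(\sigma/2+\sqrt\sigma)\cdot14\sigma^{t-1}\le8\sigma^t$. Summing over $t\le h$ and $r\in F_\alpha$ gives the bound.

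For the second claim, put $\Lambda_k:=\sum_{i=0}^{h'}\lambda_k^i$. All pairs wired to a state of $F_\alpha$ agree. By (2) and (3), turning such a pair from off to on adds $6D^j\Lambda_k$ to the score if it is wired to $(j,\ell_{Z,k})$, and adds $6D$ if it is wired to $(1,\kappa_{Z,b})$. With all pairs off, the counts do not depend on $Z$ or $b$. Therefore
$$\mathsf{score}(T_\alpha)=\text{const}+6\sum_{k=1}^K\Lambda_k\nu_k+6\Bigl[D\bigl(L/8-\lfloor\tilde\tau/16\rfloor\bigr)+15-(\tilde\tau\bmod16)\Bigr].$$
The bracket lies in $[0,DL]$. For a fixed side, it is strictly decreasing in $\tau$, because $D\ge16$.

Finally, $\Lambda_k\ge\lambda_k^{h'}\ge2D^J\lambda_{k-1}^{h'}\ge D^J\Lambda_{k-1}$. It follows that $\Lambda_k-\sum_{1\le i<k}(D^J-1)\Lambda_i\ge\Lambda_1$. Lowering the rank thus lowers $\sum_k\Lambda_k\nu_k$ by at least $\Lambda_1\ge D^J>DL$. ∎

### B.3 If the start is balanced, then the descent is long

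Call an anchored system *settled* if at most $41n$ slots of $s$ are not loops. Prepending loops to a word shows that, in a settled system, for $t\le t'\le h$,
$$N_{t'}(p)\ \ge\ (1-82n^2/\sigma)\,\sigma^{t'-t}N_t(p).\tag{4}$$
Using the locked slots from $s$ to $f$, we obtain
$$W_T^h(\{f\})\ \ge\ 32n\,N_{h-1}(s)\ \ge\ 16n\sigma^{h-1}.\tag{5}$$
We will also use the following identity for square matrices:
$$X^i-Y^i=\sum_{t<i}X^t(X-Y)Y^{i-1-t}.\tag{6}$$

**Lemma 11.** *Let $T$ and $T'$ be settled, where $T'$ results from $T$ by redirecting a slot $(p,x)$ from $r\ne s$ to $s$. Then $W^H_{T'}(Q\setminus\{s\})<W^H_T(Q\setminus\{s\})$ for $H\in\{h-1,h\}$.*

*Proof.* Let $V_i(q)$ count the words of length at most $i$ that lead in $T'$ from $q$ to a state other than $s$. Apply (6) to the matrices counting the slots between states. It gives
$$W^H_T(Q\setminus\{s\})-W^H_{T'}(Q\setminus\{s\})=\sum_{t<H}N_t(p)\bigl(V_{H-1-t}(r)-V_{H-1-t}(s)\bigr),$$
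where $N_t$ refers to $T$.

The term $t=H-1$ equals $N_{H-1}(p)$. It is positive by (4), because $a_1$ leads from $s$ to $p$ in fewer than $n$ steps. Inequality (4) also gives $V_i(s)\le164n^2\sigma^{i-1}$ and $N_t(p)\sigma^{H-1-t}\le2N_{H-1}(p)$. The sum is therefore at least $N_{H-1}(p)(1-O(n^3/\sigma))>0$. ∎

Let $\Pi(p,r)$ be the fraction of the slots of $p$ that lead to $r$, and put $\eta:=\sigma^{-1/3}$. An anchored system is *balanced* if all entries of $\Pi$ are within $\eta$ of $1/n$.

**Lemma 12.** *Every steepest descent from a balanced system behaves as follows.*

- ***Step 1.*** *It reaches a system $T$ such that $F_T(s)=Q\setminus\{s\}$, at most $40n$ slots of $s$ are not loops, and at least two slots satisfy $T(e)=s\ne B(e)$.*
- ***Step 2.*** *It then reaches a draft.*
- ***Step 3.*** *It then reaches $T_{\alpha_0}$.*
- ***Step 4.*** *It then makes at least $D^{JK}-1$ further moves.*

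**Proof of Step 1.** Put $k_0:=\lceil10n\eta\sigma\rceil$. We prove the following claim by induction on the number $k$ of moves already made:

> While more than $40n$ slots of $s$ are not loops, there is a next move, and it redirects a slot to $s$. If $k\ge k_0$, this slot belongs to $s$.

The induction hypothesis implies:

- (a) $\Pi(p,s)\ge1/n-\eta$ and $\Pi(p,r)\le1/n+\eta$, for all $p$ and all $r\ne s$;
- (b) all entries outside row $s$ are within $O(n\eta)$ of $1/n$;
- (c) all entries are within $\eta+k/\sigma$ of $1/n$.

By (b), each state $p\ne s$ has at least $\sigma/(2n)$ slots leading to $o$, whereas it has six in a draft or in $T_\alpha$. So the current system and all its anchored neighbors have final set $Q\setminus\{s\}$. Each $p\ne s$ also has at least $\sigma/(2n)$ slots leading to $s$, whereas it has six in $B$. Thus the claim implies Step 1.

*The gain of a move.* The current score is $|\Sigma^{\le h}|-\sum_{i\le h}\sigma^i\Pi^i(s,s)$. Let $\gamma(p,r,r')$ be its decrease, divided by $\sigma^{h-1}$, when an unlocked slot of $p$ is redirected from $r$ to $r'$. By (6), such a move changes each entry of $\Pi^i$ by at most $i/\sigma$. Hence the lengths $i<h$ contribute $O(n/\sigma)$ to $\gamma$. Applying (6) to $i=h$ gives
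$$\gamma(p,r,r')=\sum_{t<h}\Pi^t(s,p)\,\Delta_{h-1-t}+O(n^2/\sigma),\qquad\Delta_i:=\Pi^i(r',s)-\Pi^i(r,s).\tag{7}$$

*The move leads to $s$.* Put $\beta:=\Pi(s,s)-1/n\in[-\eta,1]$. By (b), for every state $q$,
$$\Pi^{i+1}(q,s)=1/n+\beta\,\Pi^i(q,s)+O(n\eta).\tag{8}$$
So $\Delta_i=\beta^i\Delta_0+O(n^2\eta)$ for $i<h$, and
$$\gamma(p,r,r')=\Delta_0\,\Gamma(p)+O(n^3\eta),\qquad\Gamma(p):=\sum_{t<h}\Pi^t(s,p)\,\beta^{h-1-t}.\tag{9}$$

By (a), for all $t$ and all $p\ne s$, we have $\Pi^t(s,s)\ge1/n-\eta$ and $\Pi^t(s,p)\le1/n+\eta$. Thus $\Gamma(s)\ge1/n-O(n\eta)$, and $\Gamma(p)\ge-h\eta$ for every $p$.

A move with $r'\ne s$ has $\Delta_0\in\{0,-1\}$, so its gain is at most $O(n^3\eta)$. On the other hand, $s$ has an unlocked slot that is not a loop, and making it a loop gains at least $1/n-O(n^3\eta)$. The next move therefore exists and has $r'=s$.

*The slot belongs to $s$ if $k\ge\sigma^{3/4}$.* Here $\beta\ge(k-k_0)/\sigma-\eta\ge\sigma^{-1/4}/2$. Let $p\ne s$. The difference $\Pi^t(s,s)-\Pi^t(s,p)$ is always at least $-2\eta$. For $t=h-1$, it is at least $\beta/(2n)-O(n\eta)$ by (8). Hence
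$$\Gamma(s)-\Gamma(p)\ \ge\ \sigma^{-1/4}/(4n)-O(n\eta),$$
which exceeds the errors in (9).

*The slot belongs to $s$ if $k_0\le k<\sigma^{3/4}$.* By (c), all entries of $\Pi$, and hence of its positive powers, are within $\zeta:=2\sigma^{-1/4}$ of $1/n$. For a row vector $y$ whose entries sum to zero, $y\Pi$ also sums to zero and $\|y\Pi\|_1\le n\zeta\|y\|_1$. It follows that $|\Delta_i|\le(n\zeta)^i$. So (7) becomes
$$\gamma(p,r,s)=\Pi^{h-1}(s,p)+\Delta_1/n+O(n^2\sigma^{-1/2}),$$
where $\Delta_1$ does not depend on $p$.

Each earlier move added $1/\sigma$ to an entry of column $s$. Consequently,
$$\Pi^{h-1}(s,s)=\sum_q\Pi^{h-2}(s,q)\,\Pi(q,s)\ \ge\ \frac1n-\eta+\frac{k}{2n\sigma}\ \ge\ \frac1n+4\eta.$$
For $p\ne s$, this gives $\gamma(s,r,s)-\gamma(p,r,s)\ge3\eta-O(n^2\sigma^{-1/2})>0$. The better move is available, because $s$ still has at least $\sigma/(2n)>40n$ slots leading to $r$. ∎

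**Proof of Step 2.** Let $T$ have the three properties of Step 1. All its anchored neighbors are settled. As $T$ is not a draft, some unlocked slot does not lead to $s$. Redirecting it to $s$ is improving by Lemma 11, since the final set cannot grow. So the descent continues.

The next system is not any $T_\alpha$, because $T$ differs from each of these in at least two slots. If it is not a draft, its final set is again $Q\setminus\{s\}$. In that case, Lemma 11 shows that the move did not redirect a slot away from $s$, so the three properties persist. Since descents are finite, a draft is reached. ∎

**Proof of Step 3.** Drafts and their anchored neighbors are settled. In a draft $T$, the slots leading to $o$ or $f$ are exactly the locked ones with these values. Hence
$$\mathsf{score}(T)=(32n+12)\,|\Sigma^{\le h-1}|-32n\,W_T^{h-1}(Q\setminus\{s\})\ \le\ (32n+13)\sigma^{h-1}.$$

If $T\ne B$, changing a slot $e$ from $s$ to $B(e)\ne s$ is improving by Lemma 11. If $T=B$, setting the switch is improving by (5) and Lemma 10. So the descent cannot end in a draft.

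At least $32n+14$ locked slots leave $s$: six to $o$, $32n+6$ to $f$, and two to $v$. By (4), a settled system with final set $Q\setminus\{s\}$ therefore has score greater than $(32n+13)\sigma^{h-1}$. Thus the descent leaves the drafts by moving to some $T_\alpha$. That move changes $\mu$, so every other variable slot has its value in $B$. Hence $\alpha=\alpha_0$. ∎

**Proof of Step 4.** An anchored neighbor of $T_\alpha$ is settled. Unless it is some $T_{\alpha'}$, its final set contains $f$, so its score is larger by (5) and Lemma 10. Both assumptions of Lemma 7 now hold. The descent therefore visits a content of every rank from $D^{JK}-1$ down to $0$. ∎

*Proof of Theorem 2.* A uniform system is anchored with probability at least $n^{-50n}$. Conditioned on this, the unlocked slots remain independent and uniform. By Hoeffding's inequality, each entry of $\Pi$ deviates from $1/n$ by more than $\eta$ with probability at most $2\exp(-\sigma^{1/3}/2)$. So the system is balanced with probability at least $n^{-50n}/2\ge n^{-51n}$. Lemma 12 and (1) complete the proof. ∎

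## C The proof of Theorem 5

Consider a circuit $G$ with $G(z)\le z$, where strings are read as binary integers and ranked by value. Let its machine have $M$ variables. Let $l$ be the least integer with $2^l>2L$. For a valid assignment with content $z$ and time $\tau$, put
$$\mathsf{val}(\alpha):=2^lz+2L-\tau.$$
This number has $m':=m+l$ bits. On valid assignments, each bit is given by a disjunction of polynomially many terms.

### C.1 The construction

**An acyclic graph.** We first define a graph, depending on an assignment $\alpha$, whose edges have labels $1,2,3$.

- There is a *dead chain* of $2M+m'+1$ nodes. All three labels lead from each of its nodes to the next.
- For $1\le i\le M$, labels $1$ and $2$ lead from $t_i$ to $t_i^0$ and $t_i^1$. Label $3$ is the *variable edge*, leading from $t_i$ to $t_i^{\alpha_i}$.
- For $c\in\{0,1\}$, labels $c+1$ and $3$ lead from $t_i^c$ to $t_{i+1}$. The remaining label leads to the start of the dead chain.
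- Label $1$ forms a path $y_0,\dots,y_{m'-1}$, where $y_0=t_{M+1}$. Label $2$ leads from $y_j$ to a node $k_j$.
- There is a path $p_0,\dots,p_{I+m'-1}$ on which both labels $1$ and $2$ lead to the next node. Label $3$ leads from $p_0$ to $t_1$, and from $p_{I+j}$ to $k_j$.

Choose $I=O(M)$ so that $2^I$ exceeds twice the number of paths starting at $t_1$, for every $\alpha$.

To a term we associate the label sequence $3\,(3\,x_1)\cdots(3\,x_M)$. Here $x_i=c+1$ if the term requires variable $i$ to equal $c$, and $x_i=3$ if it does not mention that variable. From $p_0$, this sequence leads to $y_0$ if the term holds, and into the dead chain otherwise. We append $1^j2$ for the terms of bit $j$ of $\mathsf{val}$, and we append $3$ for the terms expressing invalidity. Note that $y_0$ has no edge labeled $3$.

**The system $T_\alpha$.** Each node $q$ gives four *inner* states $(q,0),\dots,(q,3)$ and one further state $(q,4)$. The letter $a$ leads from $(q,i)$ to $(q,i+1)$ for $i\le3$. An edge labeled $i$ from $q$ to $q'$ gives a $b$-transition from $(q,i)$ to $(q',0)$. Label $i$ is thus encoded by $a^ib$.

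The states $(q,4)$ are linked, in any order, into a $b$-path, which continues for two more $b$-transitions. We call this path the *ladder*. It is followed by a *tail* spelling $a^6$. Let $z_q=b^{n_q}a^6$, where $n_q\ge2$, be the word leading from $(q,4)$ to the end of the tail.

A state $s$ starts two private paths spelling $a^Y$ and $b^Y$, where $Y$ is the length of the ladder plus 7. Its $b$-successor $s'$ also has an $a$-transition to $(p_0,0)$. All other slots lead to a sink $\bot$.

**The sample.** The *main* slots are $(s,b)$, $(s',a)$, and the slots of inner states that do not lead to $\bot$. A variable edge has two legal values, and every other main slot has one. For each main slot $e$, define a word $w_e$ and a node $q_e$:

- for $(s,b)$, let $w_e=a^5$ and $q_e=p_0$;
- for the variable edge of $t_i$, let $w_e=a^3ba^4$ and $q_e=t_{i+1}$;
- for any other main slot, leading to $(q,i)$, let $w_e=a^{4-i}$ and $q_e=q$.

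The states from which $w_e$ leads to $(q_e,4)$ are exactly the legal values of $e$.

The sample consists of:

- the words $a^Y$ and $b^Y$;
- the encoded label sequences of all the terms above, each preceded by $ba$;
- for each main slot $e=(p,x)$, the *check word* $u_p\,x\,w_e\,z_{q_e}$, where $u_p$ leads from $s$ to $p$ without using a variable edge.

Let $n_0=O(M)$ bound both the number of states so far and the lengths of the sample words. We pad the system to $n:=2n_0$ states, sending all new slots to $\bot$.

### C.2 Every descent follows the machine

A word is *readable* from a state if its run avoids $\bot$. All sample words are readable from $s$ in $T_\alpha$ exactly when $\alpha$ is valid. The following facts about $T_\alpha$ are immediate from the construction.

- The word $a^6$ is readable only from the end of the ladder and from the private $a$-path.
- The word $bb$ is readable only from the ladder and from the private $b$-path.
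- Consequently, $z_q$ is readable only from $(q,4)$.
- The words $a^Y$ and $b^Y$ are readable only from $s$.

**Lemma 13.** *The systems $T_\alpha$, for valid $\alpha$, satisfy both assumptions of Lemma 7. Moreover,*
$$\mathsf{score}(T_\alpha)=c_0+2^I\,\mathsf{val}(\alpha)+\theta_\alpha,\qquad0\le\theta_\alpha<2^I,\tag{10}$$
*where $c_0$ does not depend on $\alpha$ and is computable in polynomial time.*

*Proof.* From $s$, the system $T_\alpha$ accepts fewer than $2^{n_0}$ words.

*Visiting the sink is costly.* Let $T'$ be $T_\alpha$ or a neighbor, and let $x$ be a letter none of whose slots was changed. Then $x^{n_0}$ sends every state to $\bot$. Suppose that, from some initial state, a sample word visits $\bot$ with a suffix $u$ still to be read. All words in $\Sigma^{h-2n_0}x^{n_0}u$ are then accepted from that state, and there are $2^{2n_0-2}\ge2^{n_0}$ of them.

This applies to every initial state other than $s$, by the sample word $x^Y$. So only the initial state $s$ needs to be considered.

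*The score.* The state $(k_j,0)$ is final exactly when bit $j$ of $\mathsf{val}(\alpha)$ is 1. It is reached by $2^{I+j}$ words avoiding $t_1$. The other accepted words avoiding $t_1$ end at the end of the tail or of a private path, and their number $c_0$ does not depend on $\alpha$. Each path starting at $t_1$ gives at most two accepted words, one stopping at its last node and one continuing to the end of the tail. This proves (10), and hence Assumption 2.

*The neighbors.* Let $T'$ change the slot $e=(p,x)$ to $r$. We distinguish four cases.

**Case 1: $T_\alpha(e)=\bot$.** No accepted word uses $e$. The final states are unchanged, and no accepted word is lost.

**Case 2: $e$ is not main and $T_\alpha(e)\ne\bot$.** Then $e$ lies on the ladder, the tail or a private path. All accepted words using $e$ continue with the same suffix, and one of them is a sample word. In $T'$, they all end in the same final state.

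An accepted word avoiding $e$ has the same endpoint as some sample word avoiding $e$. If it enters the ladder at $(q,4)$, the check word of $((q,3),a)$ is such a word. Otherwise it is itself $a^Y$ or $b^Y$, or it shares its endpoint with the word of a term. Again no accepted word is lost.

**Case 3: $e$ is main and $r$ is not a legal value.** We show that the check word of $e$ visits $\bot$. Suppose instead that $w_ez_{q_e}$ is readable from $r$ in $T'$. This run must use $e$, since otherwise it would be a run of $T_\alpha$ and $r$ would be legal. So $p$ is reachable from $r$ in $T_\alpha$.

We have $r\ne s$, because from $s$ this run stays on a private path and falls into $\bot$ without using $e$. Thus $r$ is $s'$ or an inner state.

Next, $e$ is not used while reading $z_{q_e}$. If $x=a$, the block of $b$'s ends on the ladder, or beyond $s'$ on the private $b$-path, and $p$ is unreachable from there. If $x=b$ and this block uses $e$, it ends in an inner state or on the private $b$-path beyond $s$, and $a^6$ is not readable from there.

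Therefore $w_e$ leads from $r$ to $(q_e,4)$ in $T'$ and uses $e$. After the last use, a proper suffix of $w_e$ leads from $r$ to $(q_e,4)$ in $T_\alpha$. If $e$ is the variable edge of $t_i$, then $r$ belongs to $t_i^0$, $t_i^1$ or $t_{i+1}$. Otherwise $r$ lies on the $a$-path after $T_\alpha(e)$. In both cases, acyclicity shows that $p$ is not reachable from $r$, a contradiction.

**Case 4: $e$ is a variable edge and $r$ is its other legal value.** If the new assignment is invalid, some sample word visits $\bot$.

So the only possible improving neighbors are the valid flips of one variable, which is Assumption 1. ∎

*Proof of Theorem 5.* For Item 1, take $G(z)=\max(z-1,0)$. It has a circuit of size $O(m)$, so $n=O(m)$. By Lemmas 7 and 13, every descent from content $2^m-1$ has at least $2^m-1$ steps.

For Item 2, a steepest descent can be guessed move by move in polynomial space. Membership follows from Savitch's theorem.

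For hardness, consider a deterministic polynomial-space machine and an input, with configurations encoded by $m_1$ bits. A content consists of a step budget in the high bits and a configuration in the low bits. If the budget is at most 1, let $G$ fix the content. Otherwise, $G$ outputs $0$ if the configuration is accepting, and decrements the budget and advances the configuration if it is not.

Start with the initial configuration and the budget $2^{m_1}+1$. The iteration of $G$ ends in $0$ exactly when the machine accepts. By Lemma 7 and (10), every descent ends with score at most $c_0+2^{I+l}-1$ if the machine accepts, and no descent does otherwise. ∎
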